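# A Midpoint Proof of Consistency for Approximate Distinct Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ting (SIGMOD 2019) estimates distinct counts by maximizing a composite likelihood. The central guarantee is that this estimator is consistent, both for one HyperLogLog sketch and for the pointwise Count-HLL sketch, in which many datasets share registers. The published argument uses a Poisson coupling and uniform convergence of the log-likelihood, with the details omitted.

We replace both steps by one elementary inequality, obtained by comparing the estimate with the point halfway between it and the truth. A variance calculation then gives a complete proof for both sketches.

## KEYWORDS

Distinct counting, HyperLogLog, Count-HLL, composite likelihood, consistency

## 1 INTRODUCTION

A HyperLogLog (HLL) sketch [4] summarizes a set of $n$ items in $d$ small registers. The registers are dependent, and their joint likelihood is unwieldy. Ting [11] therefore maximizes the product of their marginal likelihoods. The same estimator applies when many sets share one array of registers, once the noise caused by the other sets has been estimated from the array.

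The main theorem behind this method says that the estimate converges to the truth. It appears in [11] as Theorem 1 for a single set and as Theorem 3 for a shared array. Three features complicate its proof: the registers are dependent, the log-likelihood is unbounded, and in the shared array the model is itself estimated.

We prove both forms without taking any limit of the likelihood. A deterministic inequality shows that the estimate is accurate whenever the histogram of the registers is close to the model at the true cardinality. It remains only to check the histogram. The proof uses the AM–GM inequality, $\log x\le x-1$, and second moments. No result of [11] is assumed.

### 1.1 Related Work

The proof in [11] identifies the maximizer of the expected log-likelihood through the Kullback–Leibler divergence. It then couples the sketch to a Poisson version, bounds the effect of the registers on which the two differ, and applies a uniform law of large numbers near the truth. The shared array requires a further uniform approximation. These steps are outlined rather than carried out.

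Hehir, Ting and Cormode [6] also use a comparison with Poisson sketches, to analyze composite likelihood for private distinct counting. Ertl [3] derives a likelihood estimator for HLL in the Poisson model, and Pettie and Wang [8] study likelihood estimation from independent subsketches. Gerin [5] obtains deviation bounds without Poissonization, but for the original harmonic mean estimator.

General theory offers a partial shortcut. For concave objectives, pointwise convergence implies locally uniform convergence [7]. One must then still prove that the objective converges, with dependent registers and an estimated model. Our route from cell frequencies to consistency is closer to Rao's work on infinite multinomials [10].

The closest idea to ours is due to Pfanzagl [9]; see also van de Geer [12] and the exposition in [1]. In a convex family, one compares the fitted density with a mixture of itself and the true density, which makes the likelihood ratio bounded. Our family is not convex, so that mixture is not an admissible competitor. Our observation is that averaging the two *parameters* works just as well here. The negative correlation we use is a standard property of balls in bins [2], and the two-register formula behind it appears in [11].

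### 1.2 Consistency Problem

The data is a stream of (item, label) pairs with labels in a finite set $\mathcal L$. Label $k$ occurs with $n_k$ distinct items. A query names a label $\ell$ and receives an estimate $\hat N$ of $n=n_\ell$. We must show that
$$d\to\infty\quad\text{and}\quad n/d\to\lambda\in[0,\infty)\qquad\text{imply}\qquad \hat N/d\xrightarrow{p}\lambda .$$

## 2 OVERVIEW

The argument has an estimation part, which is deterministic, and a construction part, which depends on how the sketch is built. Section 3 contains the whole proof for HLL. Section 4 repeats only the construction part for the shared array.

### 2.1 Estimation overview

The estimate has likelihood at least that of $m=(\hat N+n)/2$. This is the only property of the maximizer that we use. The likelihood ratio between $\hat N$ and $m$ is bounded, however large $\hat N$ is, and has mean at most 1 under the model at $n$. Its mean under a nearby histogram can therefore barely exceed 1. This forces $\hat N$ to be close to $m$, and hence to $n$.

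### 2.2 Construction overview

An (item, label) pair is written to only one row. Consequently, the events that registers in different rows stay below a threshold are negatively correlated. The empirical cumulative distribution function (cdf) then has variance no larger than it would with independent rows.

### 2.3 Asymptotics and assumptions

We use the model of [11]. Hashes of distinct inputs are independent, registers are not truncated, and the likelihood is maximized over real cardinalities. There are $d\ge2$ rows. The shared array has $w\ge2$ columns, so that some registers are available for estimating noise.

There are two regimes in [11], and in both $n_k/d$ converges for each label. In the *standard regime*, $\mathcal L$ is fixed. In the *width increasing regime*, $w\to\infty$, $|\mathcal L|/w\to\rho\in(0,\infty)$, and the labels' sets are i.i.d. and independent of the hashes. We allow their distribution to depend on $d$ and the limit $\lambda$ to be random.

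For the shared array we use only two consequences: $|\mathcal L|/w\le c$ for some constant $c$, and
$$\tau(M):=\sup_d\Big[P(n>Md)+\frac1w\sum_{k\ne\ell}P(n_k>Md)\Big]\to0\quad\text{as }M\to\infty. \tag{1}$$
In the standard regime, $\tau(M)=0$ for large $M$. In the width increasing regime, $\tau(M)\le(1+c)\sup_dP(n>Md)$, which tends to 0 because a convergent sequence is tight.

## 3 ESTIMATION AND COMPOSITE LIKELIHOOD

### 3.1 HyperLogLog sketch

Each distinct item picks one of $d$ registers uniformly, and independently a value $V\ge1$ with $P(V>v)=2^{-v}$. Register $C_b$ holds the largest value sent to it, or 0 if there is none. For an integer $v\ge0$, one item fails to push a given register above $v$ with probability
$$g_v=1-2^{-v}/d .$$
Thus $P(C_b\le v)=g_v^n$. Note that $g_v$ increases to 1 and that $g_0^d\ge1/4$.

### 3.2 Composite likelihood estimation

Taking the maximum of a register with independent noise multiplies its cdf by the cdf $\Psi$ of the noise. For a cdf $\Psi$ on $\{0,1,\dots\}$ and a candidate cardinality $s\ge0$, the model cdf and mass function are therefore
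$$F_s(v)=g_v^s\,\Psi(v),\qquad f_s(v)=F_s(v)-F_s(v-1), \tag{2}$$
where $F_s(-1)=0$. An ordinary HLL sketch has $\Psi\equiv1$.

Let $p(v)$ be the fraction of the $d$ registers equal to $v$, and let $\mathbb F$ be the cdf of $p$. The estimator $\hat N$ is any maximizer over $s\ge0$ of
$$c\ell(s)=d\sum_v p(v)\log f_s(v). \tag{3}$$
Terms with $p(v)=0$ are omitted from sums weighted by $p$. When $\Psi(0)>0$ a maximizer exists, since $e^{c\ell(s)}$ is continuous, is positive for $s>0$, and tends to 0 as $s\to\infty$.

### 3.3 Consistency

**Theorem 1 (Consistency; [11, Theorem 1]).** *For the HLL sketch, if $d\to\infty$ and $n/d\to\lambda\in[0,\infty)$, then $\hat N/d\xrightarrow{p}\lambda$.*

The proof rests on the following inequality, which holds for every configuration of the registers.

**Lemma 2 (Midpoint inequality).** *Suppose $\Psi(0)>0$ and $n\ge0$. Put $y=g_0^{(\hat N-n)/2}$. Then*
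$$p(0)\,(y-1-\log y)\le 2^{n/d}\,\|p-f_n\|_1. \tag{4}$$

*Proof.* Write $t=\hat N$ and $m=(t+n)/2$. We may assume $t\neq n$, so that $m>0$. Factor $f_s(v)=g_v^s\,h_v(s)$, where $h_0(s)=\Psi(0)$ and
$$h_v(s)=\Psi(v)-\Psi(v-1)\,(g_{v-1}/g_v)^s\qquad(v\ge1).$$
Each $h_v$ is concave and nonnegative on $[0,\infty)$, and positive for $s>0$. Concavity gives $h_v(t)+h_v(n)\le2h_v(m)$. Hence $h_v(t)\le2h_v(m)$ and, by AM–GM, $h_v(t)h_v(n)\le h_v(m)^2$. For the ratio $\Lambda=f_t/f_m$, these two bounds give
$$\Lambda(v)\le 2g_v^{(t-n)/2}\le2g_0^{-n/2}\le2\cdot2^{n/d},\qquad f_n(v)\Lambda(v)\le f_m(v). \tag{5}$$
Now $\Lambda(0)=y$, and
$$
\begin{aligned}
p(0)(y-1-\log y)&\le\sum_v p\,(\Lambda-1-\log\Lambda)&&\text{as } \log x\le x-1\\
&\le\sum_v p\Lambda-1&&\text{as } c\ell(t)\ge c\ell(m)\\
&\le\sum_v(p-f_n)\Lambda&&\text{as } \textstyle\sum_v f_n\Lambda\le\sum_v f_m=1.
\end{aligned}\tag{6}
$$
The positive part of $p-f_n$ has mass $\frac12\|p-f_n\|_1$, so the first bound in (5) finishes the proof. □

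The function $y-1-\log y$ tends to 0 only if $y\to1$, and $|\hat N-n|/d\le2|\log y|$. So whenever $n/d$ is bounded and $p(0)$ is bounded away from 0, both in probability,
$$\|p-f_n\|_1\xrightarrow{p}0\quad\Longrightarrow\quad(\hat N-n)/d\xrightarrow{p}0. \tag{7}$$

*Proof of Theorem 1.* Two distinct registers are both at most $v$ with probability $(2g_v-1)^n\le g_v^{2n}$. Thus $\mathbb F(v)$ is an average of $d$ indicators with nonpositive covariances. Its mean is $F_n(v)$, and its variance is at most $(1-g_v^n)/d\le2^{-v}n/d^2$. Therefore
$$\mathbb E\|p-f_n\|_1\le2\sum_{v\ge0}\mathbb E|\mathbb F(v)-F_n(v)|\le\frac{2\sqrt n}{d}\sum_{v\ge0}2^{-v/2}\le\frac{7\sqrt n}{d}\to0. \tag{8}$$
In particular $p(0)\xrightarrow{p}\lim g_0^n=e^{-\lambda}>0$, and (7) applies. □

## 4 SKETCH CONSTRUCTION

Because Lemma 2 is deterministic, it also holds when $\Psi$ is computed from the sketch. For Count-HLL we therefore need only the analogue of (8).

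### 4.1 Pointwise construction

The sketch is a $d\times w$ array. Each (row, label) pair $(r,k)$ is hashed to a uniform column $B(r,k)$. Each distinct (item, label) pair $(x,k)$ is hashed to a uniform row $R$ and to a value $V$ as before. All these hashes are independent. The value is sent to cell $(R,B(R,k))$, and $C_{rb}$ is the largest value sent to cell $(r,b)$, or 0 if there is none.

For the queried label, put $b_r=B(r,\ell)$. The histogram $p$ is now that of the $d$ *signal registers* $C_{rb_r}$. The remaining $d(w-1)$ registers contain only noise.

### 4.2 Pointwise background distribution

Let $\hat\Phi$ be the empirical cdf of the noise registers, called the raw empirical estimator in [11]. The estimate $\hat N$ maximizes (3) with $\Psi=\hat\Phi$. Its definition on the event $\hat\Phi(0)=0$ does not matter, since we show that this event has vanishing probability.

**Theorem 3 (Pointwise consistency; [11, Theorem 3]).** *For the pointwise construction, in either regime, if $n/d\to\lambda$ then $\hat N/d\xrightarrow{p}\lambda$.*

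*Proof.* Condition on the sets and on $b_1,\dots,b_d$. Let $N_{rb}=\sum_k n_k1\{B(r,k)=b\}$ count the pairs that can reach cell $(r,b)$. For $r\ne r'$,
$$P(C_{rb}\le v\mid B)=g_v^{N_{rb}},\qquad P(C_{rb}\le v,\ C_{r'b'}\le v\mid B)\le g_v^{N_{rb}}g_v^{N_{r'b'}},$$
because a pair that can reach both cells contributes the factor $2g_v-1\le g_v^2$. The counts $N_{rb}$ and $N_{r'b'}$ are independent. Averaging over $B$ thus shows that these two events have nonpositive covariance. It also gives the cdfs of a noise register and of a signal register:
$$\Phi(v)=\prod_{k\ne\ell}\Big(1-\frac{1-g_v^{n_k}}{w}\Big),\qquad H(v)=g_v^n\,\Phi(v). \tag{9}$$

Each of $\mathbb F(v)$ and $F_n(v)=g_v^n\hat\Phi(v)$ is consequently an average of $d$ variables in $[0,1]$, one per row, with mean $H(v)$ and nonpositive covariances. Each has variance at most $(1-H(v))/d$. Treat the values $v\le K$ as in (8), and bound the rest by the two tail masses:
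$$\mathbb E\|p-f_n\|_1\le\frac4{\sqrt d}\sum_{v=0}^{K}\sqrt{1-H(v)}+2\,(1-H(K)). \tag{10}$$

By (9), $1-H(K)\le(1-g_K^n)+w^{-1}\sum_{k\ne\ell}(1-g_K^{n_k})$. Also $1-g_K^{n_k}\le M2^{-K}+1\{n_k>Md\}$ for every label $k$ and every $M>0$. Removing the conditioning gives
$$\mathbb E\|p-f_n\|_1\le\frac{4(K+1)}{\sqrt d}+2(1+c)M2^{-K}+2\tau(M).$$
Let $d$, then $K$, then $M$ tend to infinity. By (1), $\|p-f_n\|_1\xrightarrow{p}0$.

Finally, the variance bound shows that $p(0)$ and $F_n(0)$ both differ by $o_p(1)$ from
$$H(0)\ge g_0^n(1-1/w)^{|\mathcal L|}\ge4^{-n/d-c}.$$
So $p(0)$ is bounded away from 0 in probability, and $\hat\Phi(0)>0$ with probability tending to 1. Now (7) applies. □

### 4.3 Error rate

The same inequalities give the usual parametric rate. The proof is in the appendix.

**Corollary 4 (Rate).** *In the standard regime with $\lambda>0$, both estimators satisfy $(\hat N-n)/n=O_p(d^{-1/2})$.*

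## 5 LIMITATIONS

We do not treat the normal limit used for confidence intervals, which [11] takes from general composite likelihood theory.

Nor do we reprove Theorem 4 of [11], a separate claim about noise estimation in the *aggregation construction*. There the row and value depend on the item alone. The target is the cdf of a register built only from items outside the queried set. The proposed estimate is the empirical cdf of the rows whose signal register is smallest. That claim needs a further hypothesis when labels share items, as the following example shows. The proof is in the appendix.

**Proposition 5 (Selection bias).** *In the width increasing regime, let each label choose uniformly between two fixed disjoint sets of size $d$. Under the aggregation construction, the estimate just described, evaluated at 0, converges in probability to a value strictly larger than the limit of its target.*

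## 6 DISCUSSION

One likelihood comparison does the work of the coupling, the remainder estimate and the uniform law of large numbers. The comparison is global, so the estimate need not first be confined to a compact set. No derivative of the likelihood is taken, and $\lambda=0$ needs no separate treatment. Since Lemma 2 does not refer to the hashing scheme, consistency for other constructions using model (2) can likewise be checked from their histograms.

## A TABLE OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $d,\ w$ | Numbers of rows and columns |
| $n,\ \hat N$ | Queried cardinality and its estimate |
| $g_v$ | $1-2^{-v}/d$ |
| $p,\ \mathbb F$ | Histogram and empirical cdf of the signal registers |
| $f_s,\ F_s$ | Model mass function and cdf at cardinality $s$ |
| $\Psi$ | Noise cdf used in the model |
| $\Phi,\ \hat\Phi$ | True and empirical noise cdfs |
| $H$ | True cdf of a signal register |

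## B PROOFS

Neither proof below is needed for Theorems 1 and 3.

**Proof of Corollary 4.** We first note that $\|p-f_n\|_1=O_p(d^{-1/2})$. For HLL this is (8). For the shared array, use $1-H(v)\le2^{-v}\sum_kn_k/d$ and let $K\to\infty$ in (10).

Keep the notation of Lemma 2. As $h_v$ is nonnegative, nondecreasing and concave, $h_v(t)/h_v(m)$ lies between 1 and $t/m$. The factor $g_v^{t-m}$ lies between 1 and $y$. Since $y$ and $t/m$ are on opposite sides of 1, every $\Lambda(v)$ lies between them. Because $p-f_n$ sums to zero, (6) gives
$$p(0)(y-1-\log y)\le\tfrac12\,|t/m-y|\,\|p-f_n\|_1 .$$
Put $z=(t-n)/d$. By consistency, $z\xrightarrow{p}0$ and $m/d\xrightarrow{p}\lambda>0$. We have $\log y=-(1+o(1))z/2$ and $t/m-1=zd/(2m)$. The left side is therefore $p(0)(1+o_p(1))z^2/8$, and the right side is $|z|\,O_p(d^{-1/2})$. Hence $z=O_p(d^{-1/2})$. □

**Proof of Proposition 5.** Condition on the sets and on the columns $b_r$. Call the queried set $A$ and the other set $A'$. The number $j$ of labels holding $A'$ satisfies $j/w\xrightarrow{p}\rho/2$. Put $\alpha=e^{-1}$ and $\beta=e^{-\rho/2}$.

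A row receives no item from a specified one of the two sets with probability tending to $\alpha$, and none from either with probability tending to $\alpha^2$. Independently of this, a given cell is assigned no label holding $A'$ with probability $(1-1/w)^j\to\beta$. For two cells in one row, that probability is $(1-2/w)^j\to\beta^2$.

The target at 0 therefore tends to $\phi=\alpha+(1-\alpha)\beta$. Moreover, for $b\ne b_r$,
$$P(C_{rb_r}=0)\to\alpha\phi,\qquad P(C_{rb_r}=C_{rb}=0)\to\alpha\big(\alpha+(1-\alpha)\beta^2\big).$$
Each of these events says that a certain set of items avoids row $r$, and that set is determined by the column hashes of row $r$. As in Theorem 3, such events in different rows have nonpositive covariance. By Chebyshev's inequality, their empirical frequencies converge in probability to the displayed limits.

In particular, the smallest signal register is 0 with probability tending to 1. The estimate at 0 then converges in probability to the ratio of the two limits, which is
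$$\frac{\alpha+(1-\alpha)\beta^2}{\phi}=\phi+\frac{\alpha(1-\alpha)(1-\beta)^2}{\phi}>\phi. \qquad\square$$
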